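\documentclass[review,number]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Reg}{\mathcal{R}}

\begin{document}

\title{The cost of choosing the penalty parameters in convex regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Continuation algorithms approximate the minimizers of a penalized least squares function for many values of the penalty parameters, so that a good value can be chosen afterwards. We determine how much accuracy this choice must cost under Gaussian noise of variance $\sigma^2$. For two convex penalties and $N$ parameter pairs, the minimax excess of the mean squared error over that of the best pair is of exact order $\sigma^2(\log N+\sqrt{s\log N})$. Here $s$ bounds the mean squared Frobenius norm of the Jacobian of the fitted data. The second term is absent for quadratic penalties. For general convex penalties no method can avoid it, even when there is a single penalty and only two values of its parameter are compared. The proof uses a matrix denoising problem close to a phase transition. For $m$ measurements and unrestricted parameters, the worst-case excess lies between $c\sigma^2m^{1/8}$ and $C\sigma^2\sqrt{m\log m}$ with an $\ell_1$ or a total variation penalty. With both penalties together it is $\sigma^2(m-O(1))$, which is what one obtains without regularization.
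\end{abstract}

\begin{keyword}
parameter choice \sep continuation \sep Pareto frontier \sep oracle inequality \sep proximal operator \sep random matrix
\end{keyword}
\maketitle

\section{Introduction}\label{sec:intro}

We consider the family of optimization problems
\begin{equation}\label{eq:problem}
\hat u_{\lambda,\mu}(y)\in\argmin_{u\in\R^d}\ \frac12\|Ku-y\|_2^2+\lambda g(u)+\mu h(Au),\qquad \lambda,\mu>0,
\end{equation}
in the following setting:
\begin{itemize}
\item $K:\R^d\to\R^m$ and $A:\R^d\to\R^{d'}$ are linear;
\item $g$ and $h$ are closed convex functions and $g+h\circ A$ is proper;
\item the minimum is attained for all $y$, $\lambda$ and $\mu$;
\item the data are $y=Ku^\dagger+\sigma\xi$, where $u^\dagger$ is unknown, $\sigma>0$ is known and $\xi$ is a standard Gaussian vector.
\end{itemize}
When $h=0$ we speak of a single penalty and omit $\mu$.

Loris and Rebegoldi \cite{LR} introduced a primal-dual algorithm that changes $(\lambda,\mu)$ at every iteration, so that one run approximates the minimizers for a list of $N$ parameter pairs (see also \cite{HYZ,Fest}). The list is needed because the right pair is unknown. In their experiments, one member is then picked by the discrepancy principle. We ask how much must be lost in this last step. If all minimizers are available exactly, how close can a method that sees only $y$ come to the best of them?

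We measure the quality of a reconstruction $\tilde u$ by its risk
\[
R(\tilde u;u^\dagger)=\E\|K\tilde u-Ku^\dagger\|_2^2 .
\]
For denoising ($K=\id$) this is the mean squared reconstruction error. For a set $\Lambda$ of parameters and a non-empty set $\mathcal U$ of signals, the \emph{minimax regret} is
\begin{equation}\label{eq:regret}
\Reg(\Lambda,\mathcal U)=\frac1{\sigma^2}\inf_{\tilde u}\sup_{u^\dagger\in\mathcal U}\Big(R(\tilde u;u^\dagger)-\inf_{(\lambda,\mu)\in\Lambda}R(\hat u_{\lambda,\mu};u^\dagger)\Big).
\end{equation}
The first infimum runs over all estimators, that is, all measurable and possibly randomized functions of $y$. A lower bound on $\Reg$ therefore applies to the discrepancy principle, the L-curve, cross-validation, averages of minimizers, and methods that do not use (\ref{eq:problem}) at all.

For quadratic penalties the regret is small. Improving on Kneip \cite{Kneip}, Bellec and Yang \cite{BY} proved that with a single quadratic penalty it is bounded by an absolute constant, for every $K$ and every grid. For $N$ affine non-expansive estimators it is $O(\log N)$ \cite{Bellec}; see also \cite{LB,DS}. Neither bound depends on the dimension.

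Less is known when the minimizers depend nonlinearly on the data. A common practice in imaging is to minimize Stein's unbiased risk estimate \cite{Stein,RBU,DVFP}. Bellec and Zhang \cite{BZ} proved oracle inequalities for this rule, with remainders that involve the Jacobians of the estimators and grow polynomially with $N$. Their results concern that particular rule, and do not decide whether a better one would recover the dimension-free bounds of the quadratic case. Splitting the sample gives a logarithmic dependence on $N$ \cite{Nemirovski}, and has been studied for several penalties in \cite{FS}, but the comparison is then made with minimizers computed from less informative data.

Our main result determines the regret up to an absolute constant. Let $P_{\lambda,\mu}(y)=K\hat u_{\lambda,\mu}(y)$ denote the fitted data, and define their \emph{sensitivity}
\[
s_{\lambda,\mu}(u^\dagger)=\E\|\nabla P_{\lambda,\mu}(y)\|_F^2\in[0,m].
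\]
It never exceeds the usual number of degrees of freedom $\E\tr\nabla P_{\lambda,\mu}(y)$. Let $\mathcal U_s$ be the set of signals whose sensitivity is at most $s$ for all pairs in $\Lambda$. Theorem~\ref{thm:main} states that, for all $N\geq2$ and $s>0$,
\begin{equation}\label{eq:main}
c\big(\log N+\sqrt{s\log N}\big)\ \leq\ \sup\Reg(\Lambda,\mathcal U_s)\ \leq\ 4\log N+6\sqrt{s\log N}.
\end{equation}
The supremum is over all problems (\ref{eq:problem}), in any dimension, and all sets $\Lambda$ of $N$ pairs for which $\mathcal U_s$ is non-empty. The upper bound is attained by an explicit average of the $N$ minimizers.

The main part of (\ref{eq:main}) is the lower bound $\sqrt{s\log N}$, which shows that the results of \cite{BY,Bellec} do not extend to convex penalties. Already for denoising with one fixed penalty and two values of $\lambda$, every estimator has a regret that grows like a power of the dimension (Theorem~\ref{thm:matrix}). We also treat unrestricted parameters. The worst-case regret then lies between $cm^{1/8}$ and $C\sqrt{m\log m}$ for an $\ell_1$ or a total variation penalty (Theorem~\ref{thm:one}). For the combination of the two used in \cite{LR}, it lies between $m-3$ and $m$ (Theorem~\ref{thm:two}).

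The upper bound in (\ref{eq:main}) combines $Q$-aggregation \cite{DRZ,Bellec} with the formula for a nonlinear change of Gaussian variables \cite{Ramer,UZ}. For the lower bound we hide a rank-one matrix in noise, just below the threshold at which it produces an outlying eigenvalue \cite{BBP,FP}. It is known that such a signal cannot be reliably detected at a fixed distance below the threshold \cite{OMH,PWBM}. Our observation is that, much closer to the threshold, two signal strengths remain indistinguishable although their Bayes estimators are far apart, and that both Bayes estimators are nearly proximal operators of the same function. The Gaussian description of the posterior is borrowed from the spherical spin glass \cite{KTJ}, and the variance estimate is a loop equation in the spirit of \cite{Johansson}.

Section~\ref{sec:properties} collects properties of the fitted data. The two bounds in (\ref{eq:main}) are proved in Sections~\ref{sec:rule} and~\ref{sec:lower}. Section~\ref{sec:tv} deals with $\ell_1$ and total variation penalties.

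We end with some notation. The set of proper closed convex functions on $\R^m$ is $\Gamma_0(\R^m)$. For $\phi$ in this set, $\phi^\ast$ is the conjugate and $\prox_\phi(y)$ is the minimizer of $\frac12\|\cdot-y\|_2^2+\phi$. The function $\ind_B$ equals $0$ on $B$ and $+\infty$ elsewhere. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\TV(u)=\sum_i|u_{i+1}-u_i|$. We write $\theta=Ku^\dagger$. Replacing $(K,y,\sigma,\lambda,\mu)$ by $(tK,ty,t\sigma,t^2\lambda,t^2\mu)$ changes neither the regret nor the sensitivity, so in each proof we may fix $\sigma$ as convenient.

\section{Properties of the fitted data}\label{sec:properties}

The following facts are standard consequences of the monotonicity of the subdifferential.

\begin{theorem}\label{thm:properties}
Set $\Pi=\lambda g+\mu h\circ A$.
\begin{enumerate}
\item A point $u$ solves (\ref{eq:problem}) if and only if it maximizes $u'\mapsto\langle q,Ku'\rangle-\Pi(u')$, where $q=y-Ku$.
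\item The map $P_{\lambda,\mu}$ is single-valued and non-expansive. Almost everywhere, its Jacobian is symmetric with eigenvalues in $[0,1]$.
\item For a single penalty,
\[
\|P_\lambda(y)-P_{\lambda'}(y)\|_2^2\leq\big|\,\|y-P_\lambda(y)\|_2^2-\|y-P_{\lambda'}(y)\|_2^2\,\big|.
\]
\item For a single penalty, $t\geq1$ and any $\theta,\xi\in\R^m$,
\[
\|P_{t\lambda}(\theta+t\xi)-\theta\|_2\leq t\,\|P_\lambda(\theta+\xi)-\theta\|_2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
1) Both statements say that $K^Tq\in\partial\Pi(u)$.

2) Let $p$ be a fit for the data $y$ and the penalty $\Pi$, and $p'$ a fit for $y'$ and $t\Pi$, with $t>0$. Adding the two inequalities given by point 1 yields
\begin{equation}\label{eq:monotone}
\langle t(y-p)-(y'-p'),\,p-p'\rangle\geq0 .
\end{equation}
For $t=1$ this gives $\|p-p'\|_2\leq\|y-y'\|_2$. Moreover, $P_{\lambda,\mu}(y)$ is a subgradient of the convex function $y\mapsto\max_u\big(\langle y,Ku\rangle-\frac12\|Ku\|_2^2-\Pi(u)\big)$. Being continuous, it is the gradient of that function, and the statement about the Jacobian follows.

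3) Take $y'=y$ and $t=\lambda'/\lambda>1$. Then (\ref{eq:monotone}) is equivalent to
\[
(t+1)\|p-p'\|_2^2\leq(t-1)\big(\|y-p'\|_2^2-\|y-p\|_2^2\big).
\]

4) Take $y=\theta+\xi$ and $y'=\theta+t\xi$, and set $e=p-\theta$, $e'=p'-\theta$. Then (\ref{eq:monotone}) reads $\|e'\|_2^2+t\|e\|_2^2\leq(1+t)\langle e,e'\rangle$. Hence $(\|e'\|_2-\|e\|_2)(\|e'\|_2-t\|e\|_2)\leq0$.
\end{proof}

By point 3, two points at nearly the same height on the Pareto curve have nearly the same fit. Nothing of this kind holds on the Pareto surface of a problem with two penalties. Such a problem can reproduce any finite list of proximal operators.

\begin{lemma}\label{lem:universal}
Let $\phi_1,\ldots,\phi_N\in\Gamma_0(\R^m)$ and $r>0$. There is a problem (\ref{eq:problem}), with $K$ onto $\R^m$, such that $P_{1,2k}(y)=\prox_{\phi_k}(y)$ for $k=1,\ldots,N$ and $\|y\|_2\leq r$.
\end{lemma}
\begin{proof}
Let $B$ be the closed ball of radius $r'=r+\max_j\|\prox_{\phi_j}(0)\|_2$ about the origin, and set $\psi_j=\phi_j+\ind_B$. The function $\psi_j$ is proper, and it has the same proximal point as $\phi_j$ when $\|y\|_2\leq r$. Its conjugate is finite everywhere, hence continuous. Choose $\Omega$ such that $|\psi_j^\ast(q)|\leq\Omega/2$ for all $j$ and all $\|q\|_2\leq r+r'$.

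The unknown is $u=(u_1,\ldots,u_N,w)\in(\R^m)^N\times\R^N$. Set $Ku=\sum_ju_j$, $Au=w$ and
\[
g(u)=\sum_j\big(w_j\psi_j(u_j/w_j)+\Omega j^2w_j\big),\qquad h(w)=\Omega\sum_j(N-j)w_j .
\]
Here $g=+\infty$ unless $w$ belongs to the unit simplex, and $w_j\psi_j(u_j/w_j)$ means $\ind_{\{0\}}(u_j)$ if $w_j=0$. The function $g$ is closed and convex \cite[Cor.~8.5.2]{Rockafellar} and has a bounded domain, so minimizers exist.

Let $\lambda=1$, $\mu=2k$, $\|y\|_2\leq r$, $v=\prox_{\psi_k}(y)$ and $q=y-v$. Up to an additive constant, $\langle q,Ku\rangle-\Pi(u)$ equals
\[
\sum_j\Big(\langle q,u_j\rangle-w_j\psi_j(u_j/w_j)-\Omega(j-k)^2w_j\Big),
\]
which is at most $\sum_jw_j\big(\psi_j^\ast(q)-\Omega(j-k)^2\big)\leq\psi_k^\ast(q)$. As $q\in\partial\psi_k(v)$, equality holds when $w_k=1$, $u_k=v$ and all other components vanish. Point 1 of Theorem~\ref{thm:properties} shows that this point is a minimizer.
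\end{proof}

\section{A rule for combining the minimizers}\label{sec:rule}

Fix $N\geq2$ parameter pairs. Let $\hat u_j$, $P_j$, $J_j$ and $s_j$ be the corresponding minimizers, fits, Jacobians and sensitivities, the first three being evaluated at $y$. Given correction terms $\kappa_j=\kappa_j(y)$, set
\[
C_j=\|P_j-y\|_2^2+\sigma^2(2\tr J_j+\kappa_j).
\]
For $w$ in the unit simplex of $\R^N$, write $P_w=\sum_jw_jP_j$. The rule is
\begin{equation}\label{eq:rule}
\hat w\in\argmin_w\ \sum_jw_j\Big(C_j-\frac12\|P_j-P_w\|_2^2\Big),\qquad\tilde u=\sum_j\hat w_j\hat u_j .
\end{equation}
On the simplex the objective is a linear function plus $\frac12\|P_w\|_2^2$, so (\ref{eq:rule}) is a convex quadratic program. For affine maps and $\kappa_j=0$ it is the rule of \cite{Bellec}. The following lemma takes the place of the bounds on Gaussian quadratic forms used there.

\begin{lemma}\label{lem:exponential}
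Let $F:\R^m\to\R^m$ be non-expansive, with an almost everywhere symmetric Jacobian, and set $\delta(F)=\langle\xi,F(\xi)\rangle-\dive F(\xi)$. For $0<\beta\leq1/2$,
\[
\E\exp\Big(\beta\,\delta(F)-\frac{\beta^2}2\|F(\xi)\|_2^2-\beta^2\|\nabla F(\xi)\|_F^2\Big)\leq1 .
\]
\end{lemma}
\begin{proof}
The map $\id-\beta F$ is a bi-Lipschitz bijection of $\R^m$. Using it as a change of variables in the integral of the Gaussian density gives
\[
1=\E\Big[\exp\Big(\beta\langle\xi,F(\xi)\rangle-\frac{\beta^2}2\|F(\xi)\|_2^2\Big)\det\big(\id-\beta\nabla F(\xi)\big)\Big].
\]
Now apply the inequality $\log(1-t)\geq-t-t^2$, valid for $|t|\leq1/2$, to the eigenvalues of $\beta\nabla F(\xi)$.
\end{proof}

\begin{theorem}\label{thm:upper}
The rule (\ref{eq:rule}) satisfies the following bounds, for every $u^\dagger$ and every $k\in\{1,\ldots,N\}$.
\begin{enumerate}
\item If $\kappa_j=2\beta\|J_j\|_F^2$ with $0<\beta\leq1/2$, then
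\[
R(\tilde u;u^\dagger)\leq R(\hat u_k;u^\dagger)+\sigma^2\Big(4\beta s_k+\frac{2\log N}\beta\Big).
\]
\item If $\kappa_j=4\sqrt L\,\|J_j\|_F$ with $L=\log(Nm^2)$, then
\[
R(\tilde u;u^\dagger)\leq R(\hat u_k;u^\dagger)+\sigma^2\big(8\sqrt{Ls_k}+4L+4\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\sigma=1$ and regard $F_j=P_j-P_k$ as a function of $\xi$. Its Jacobian $J_j-J_k$ is symmetric with eigenvalues in $[-1,1]$, so Lemma~\ref{lem:exponential} applies to it. Expanding the squares gives
\[
\|P_j-\theta\|_2^2-\|P_k-\theta\|_2^2=C_j-C_k+2\delta(F_j)-\kappa_j+\kappa_k .
\]
Set $\hat P=P_{\hat w}$ and $V=\sum_j\hat w_j\|P_j-\hat P\|_2^2$. Comparing $\hat w$ with the $k$-th vertex of the simplex, and using the first order condition at $\hat w$, one finds
\[
C_k\geq\sum_j\hat w_jC_j-\frac12V+\frac12\|P_k-\hat P\|_2^2 .
\]
For any vector $z$ one has $\sum_j\hat w_j\|P_j-z\|_2^2=V+\|\hat P-z\|_2^2$. We use this with $z=\theta$ and $z=P_k$ to obtain
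\begin{equation}\label{eq:basic}
\|\hat P-\theta\|_2^2-\|P_k-\theta\|_2^2\leq\max_j\big(B_j-\kappa_j+\kappa_k\big),
\end{equation}
where $B_j=2\delta(F_j)-\frac12\|F_j\|_2^2$. Let $X_{j,\beta}$ be the exponent in Lemma~\ref{lem:exponential} for $F=F_j$. As $\beta\leq1/2$,
\begin{equation}\label{eq:Bj}
B_j\leq\frac2\beta X_{j,\beta}+2\beta\|J_j-J_k\|_F^2 .
\end{equation}

1) The Jacobians are positive semidefinite, so $2\beta\|J_j-J_k\|_F^2\leq\kappa_j+\kappa_k$. The right hand side of (\ref{eq:basic}) is thus at most $\frac2\beta\max_jX_{j,\beta}+2\kappa_k$. By Jensen's inequality and Lemma~\ref{lem:exponential},
\[
\E\max_jX_{j,\beta}\leq\log\sum_j\E e^{X_{j,\beta}}\leq\log N .
\]

2) Let $X$ be the maximum of $X_{j,\beta}$ over all $j$ and over $1/\beta\in\{2,\ldots,m+1\}$. Then $\E(X-L)_+\leq\E e^{X-L}\leq1/m$. In (\ref{eq:Bj}) choose
\[
1/\beta=\max\big\{2,\big\lceil\|J_j-J_k\|_F/\sqrt L\,\big\rceil\big\},
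\]
which is at most $m+1$ because $\|J_j-J_k\|_F\leq\sqrt m$ and $L\geq\log2$. This gives
\[
B_j\leq4\sqrt L\,\|J_j-J_k\|_F+4L+2(m+1)(X-L)_+ .
\]
The first term is at most $\kappa_j+\kappa_k$. It remains to take expectations in (\ref{eq:basic}) and to use $\E\|J_k\|_F\leq\sqrt{s_k}$.
\end{proof}

The second rule needs no prior information on the sensitivities. We mention some special cases of the first.
\begin{itemize}
\item If $s_k\leq s$, the choice $\beta=\min\{1/2,\sqrt{\log N/(2s)}\}$ bounds the remainder by $\sigma^2(4\log N+6\sqrt{s\log N})$. One may always take $s=m$.
\item For a single $\ell_1$ penalty, $J_k$ is the orthogonal projection on the span of the active columns of $K$ \cite{TT}. Then $s_k$ is at most the expected number of non-zero entries of $\hat u_k$.
\item The proof uses only point 2 of Theorem~\ref{thm:properties}, so it covers constant maps $P_j$. With $\beta=1/2$ one recovers the classical remainder $4\sigma^2\log N$ for the aggregation of $N$ fixed vectors \cite{LB,DRZ}.
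\end{itemize}

\section{A lower bound from matrix denoising}\label{sec:lower}

Let $\Sym^n$ be the space of real symmetric $n\times n$ matrices with the Frobenius inner product, so that $m=d=n(n+1)/2$. We take $K=\id$ and $\sigma^2=2$. The noise $W$ then has density proportional to $\exp(-\|W\|_F^2/4)$: its entries have variance $1$ off the diagonal and $2$ on it. The signals and the data are
\[
\mathcal U=\{xx^T:\ x\in\R^n,\ \|x\|_2^2\leq\sqrt n\},\qquad Y=xx^T+W.
\]
The penalty is
\begin{equation}\label{eq:logdet}
g(U)=\tr U-\frac1{2\sqrt n}\log\det U
\end{equation}
for positive definite $U$, and $+\infty$ otherwise. Up to normalization, it is the log-determinant divergence from $U$ to a multiple of the identity. We write $\hat U_\lambda=\prox_{\lambda g}(Y)$.

In the four lemmas below,
\[
D=n^{1/4},\qquad\lambda=2\sqrt n+\omega\quad\text{with}\quad9\leq\omega\leq36,
\]
$n$ is sufficiently large, and all asymptotic estimates are uniform in $\omega$. We also set
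\[
G_\lambda=(\lambda\id-Y)^{-1},\qquad\Delta=\sqrt{\lambda^2-4n},\qquad\rho=\frac{\lambda-\Delta}2 .
\]
Thus $\Delta=2D\sqrt\omega+O(1)$ and $\rho=\sqrt n-D\sqrt\omega+O(1)$.

Let $\nu$ be the semicircle probability law on $[-2\sqrt n,2\sqrt n]$. Let $\mathcal E$ be the set of matrices $Y\in\Sym^n$ whose eigenvalues $y_1,\ldots,y_n$ satisfy
\[
\max_i|y_i|\leq2\sqrt n+1\quad\text{and}\quad\sup_{t\in\R}\big|\#\{i:y_i\leq t\}-n\,\nu((-\infty,t])\big|\leq n^{1/20}.
\]
We need one result from random matrix theory: for every $C>0$ and all sufficiently large $n$,
\begin{equation}\label{eq:rigidity}
\mathbb P(W\notin\mathcal E)\leq n^{-C}.
\end{equation}
This is a weak form of the rigidity theorem of Erd\H os, Yau and Yin \cite[Th.~2.2]{EYY}, applied to $W/\sqrt{n+1}$. Changing the normalization from $\sqrt{n+1}$ to $\sqrt n$ moves the edges of $\nu$ by $o(1)$ and the function $n\,\nu((-\infty,t])$ by $O(1)$.

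\begin{lemma}\label{lem:spectrum}
For every $C>0$ one has $\mathbb P(Y\notin\mathcal E)=O(n^{-C})$, uniformly over the signals in $\mathcal U$. On $\mathcal E$, the matrix $G_\lambda$ is positive definite, $\|G_\lambda\|\leq1/8$, and
\begin{equation}\label{eq:traces}
\begin{gathered}
\tr G_\lambda=\rho+O(n^{1/20}),\qquad\tr G_\lambda^2=\frac D{2\sqrt\omega}+O(n^{1/20}),\\
\tr G_\lambda^3=\frac D{8\omega^{3/2}}+O(n^{1/20}).
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
By orthogonal invariance, $\mathbb P(Y\notin\mathcal E)$ depends only on $\|x\|_2$. We may therefore take $x$ uniform on a sphere. Let $\ell$ be the density of the law of $Y$ with respect to that of $W$. Let $x'$ be an independent copy of $x$, and $t$ the cosine of the angle between them. The density of $t$ is at most $\sqrt n\,(1-t^2)^{(n-3)/2}\leq\sqrt n\,e^{-(n-3)t^2/2}$. A Gaussian integral then gives
\[
\E\,\ell(W)^2=\E e^{\langle x,x'\rangle^2/2}\leq\E e^{nt^2/2}\leq2e^{3/2}\sqrt n .
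\]
The first claim follows from (\ref{eq:rigidity}) and the Cauchy--Schwarz inequality.

On $(-\infty,2\sqrt n+1]$ the function $t\mapsto(\lambda-t)^{-k}$ increases from $0$ to at most $8^{-k}$. Integration by parts shows that, on $\mathcal E$, $\tr G_\lambda^k$ differs from $n\int(\lambda-t)^{-k}d\nu(t)$ by at most $n^{1/20}$. For $k=1$ the latter quantity is $\rho$. Differentiation in $\lambda$ gives $(\lambda/\Delta-1)/2$ for $k=2$ and $n/\Delta^3$ for $k=3$. This proves (\ref{eq:traces}).
\end{proof}

\begin{lemma}\label{lem:prox}
On $\mathcal E$ one has $\|\hat U_\lambda-G_\lambda\|_F^2\leq D/24000$. For every signal in $\mathcal U$, the sensitivity of $\hat U_\lambda$ is at most $D^2$.
\end{lemma}
\begin{proof}
Set $b=\lambda/(2\sqrt n)=1+o(1)$. The optimality condition is
\begin{equation}\label{eq:optimality}
\hat U_\lambda+\lambda\id-b\,\hat U_\lambda^{-1}=Y.
\end{equation}
Hence $\hat U_\lambda$ and $Y$ have a common eigenbasis. On $\mathcal E$, the corresponding eigenvalues $p_i>0$ of $\hat U_\lambda$ and $\gamma_i\in(0,1/8]$ of $G_\lambda$ satisfy $p_i=b\gamma_i/(1+p_i\gamma_i)$. It follows that $0\leq b\gamma_i-p_i\leq b^2\gamma_i^3$, and
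\[
\|\hat U_\lambda-G_\lambda\|_F^2\leq\Big(b-1+\frac{b^2}{64}\Big)^2\tr G_\lambda^2\leq(1+o(1))\frac D{6\cdot4096}.
\]

By (\ref{eq:optimality}), the Jacobian of $Y\mapsto\hat U_\lambda$ is the inverse of $H\mapsto H+b\,\hat U_\lambda^{-1}H\hat U_\lambda^{-1}$. On $\mathcal E$ its eigenvalues are $(1+b/(p_ip_j))^{-1}\leq b\gamma_i\gamma_j$, for $i\leq j$. The sum of their squares is at most $b^2(\tr G_\lambda^2)^2\leq D^2/35$. Outside $\mathcal E$ the sum is at most $m$, which contributes $o(1)$ to the expectation.
\end{proof}

We now choose a prior for which the resolvent $G_\lambda$ is almost the Bayes estimator. Let $x$ have density proportional to
\begin{equation}\label{eq:prior}
\exp\Big(-\frac\lambda2\|x\|_2^2+\frac14\|x\|_2^4\Big)\qquad\text{on the ball }\|x\|_2^2\leq\sqrt n .
\end{equation}
The quartic term cancels the one in the likelihood. The joint density of $(x,Y)$ is proportional to
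\begin{equation}\label{eq:joint}
\exp\Big(-\frac14\|Y\|_F^2-\frac12x^T(\lambda\id-Y)x\Big)\qquad\text{for }\|x\|_2^2\leq\sqrt n .
\end{equation}
We write $\E_\lambda$ for the corresponding expectation, $f_\lambda$ for the marginal density of $Y$, and $M_\lambda=\E_\lambda[xx^T\mid Y]$. Note that $\|M_\lambda\|_F\leq\tr M_\lambda\leq\sqrt n$ for every $Y$.

\begin{lemma}\label{lem:posterior}
On $\mathcal E$ one has $\|M_\lambda-G_\lambda\|_F\leq3\sqrt n\,e^{-D}$.
\end{lemma}
\begin{proof}
Fix $Y\in\mathcal E$ and let $z$ be a centered Gaussian vector with covariance $G_\lambda$. By (\ref{eq:joint}), the posterior law of $x$ is that of $z$ conditioned on $\|z\|_2^2\leq\sqrt n$. Let $q$ be the probability of the complementary event. Markov's inequality and (\ref{eq:traces}) give
\[
q\leq e^{-\sqrt n}\prod_i(1-2\gamma_i)^{-1/2}\leq\exp\big(-\sqrt n+\tr G_\lambda+2\tr G_\lambda^2\big)\leq e^{-2D},
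\]
because the exponent is $-D(\sqrt\omega-1/\sqrt\omega)+o(D)$. Moreover,
\[
G_\lambda=(1-q)M_\lambda+\E\big[zz^T\mathbf 1_{\{\|z\|_2^2>\sqrt n\}}\big],
\]
and $\E\|z\|_2^4\leq3(\tr G_\lambda)^2\leq3n$. Therefore $\|M_\lambda-G_\lambda\|_F\leq q\sqrt n+\sqrt{3nq}$.
\end{proof}

Set $\lambda_1=2\sqrt n+9$ and $\lambda_2=2\sqrt n+36$, and abbreviate the index $\lambda_j$ to $j$. The next lemma shows that the data do not reveal which of the two priors was used.

\begin{lemma}\label{lem:overlap}
One has $\int_{\mathcal E}\min(f_1,f_2)\,dY\geq0.65$.
\end{lemma}
\begin{proof}
Differentiation of (\ref{eq:joint}) with respect to $\lambda$ gives
\begin{equation}\label{eq:score}
\partial_\lambda f_\lambda=-\frac12\big(\tr M_\lambda-\E_\lambda\tr M_\lambda\big)f_\lambda .
\end{equation}
We must therefore bound the variance of $\tr M_\lambda$ by a constant, which is more precise than (\ref{eq:traces}).

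Write $G=G_\lambda$ and $Z=\tr G-\rho$. Since $\E_\lambda[W\mid Y]=Y-M_\lambda$, Gaussian integration by parts in $W$ gives
\begin{equation}\label{eq:stein}
\E_\lambda\langle Y-M_\lambda,\Phi(Y)\rangle=2\,\E_\lambda\dive\Phi(Y)
\end{equation}
for every compactly supported Lipschitz map $\Phi:\Sym^n\to\Sym^n$. We take $\Phi=\chi ZG$, with the cutoff $\chi(Y)=\min\{1,(2\sqrt n+3-\|Y\|)_+\}$. On the support of $\chi$ one has $\|G\|\leq1/6$, so both integrands in (\ref{eq:stein}) are bounded by a fixed power of $n$. By Lemmas~\ref{lem:spectrum} and~\ref{lem:posterior}, we may restrict both expectations to $\mathcal E$ and replace $M_\lambda$ by $G$, with an error $o(1)$.

Near $\mathcal E$ one has $\chi=1$. The derivative of $Y\mapsto G$ is $H\mapsto GHG$, whose trace on $\Sym^n$ is $\sum_{i\leq j}\gamma_i\gamma_j$. The gradient of $Z$ is $G^2$. Hence
\begin{align*}
2\dive(ZG)&=Z\big((\tr G)^2+\tr G^2\big)+2\tr G^3,\\
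\langle Y-G,ZG\rangle&=Z\big(\lambda\tr G-n-\tr G^2\big).
\end{align*}
From $\lambda\rho-n-\rho^2=0$ and $\lambda-2\rho=\Delta$ one gets $\lambda\tr G-n-(\tr G)^2=\Delta Z-Z^2$. Equation (\ref{eq:stein}) thus becomes
\[
\E_\lambda\big[\mathbf 1_{\mathcal E}\big(\Delta Z^2-Z^3-2Z\tr G^2-2\tr G^3\big)\big]=o(1).
\]
We multiply by $\omega^{3/2}/D$ and insert (\ref{eq:traces}). As $Z=O(n^{1/20})$ on $\mathcal E$, the resulting errors are $O(n^{3/20}/D)=o(1)$, and
\[
\E_\lambda\Big[\mathbf 1_{\mathcal E}\Big(2(\omega Z)^2-\omega Z-\frac14\Big)\Big]=o(1).
\]
The number $v=(\E_\lambda[\mathbf 1_{\mathcal E}(\omega Z)^2])^{1/2}$ therefore satisfies $2v^2\leq v+1/4+o(1)$, so $v\leq0.7$. Using Lemmas~\ref{lem:spectrum} and~\ref{lem:posterior} again, we conclude that $\E_\lambda(\tr M_\lambda-\rho)^2\leq\omega^{-2}$.

It now follows from (\ref{eq:score}) that
\[
\int|f_1-f_2|\,dY\leq\int_9^{36}\frac{d\omega}{2\omega}=\log2 .
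\]
Thus $\int\min(f_1,f_2)\,dY\geq1-\frac12\log2>0.653$, and the complement of $\mathcal E$ contributes $o(1)$.
\end{proof}

\begin{theorem}\label{thm:matrix}
There is an $n_0$ such that, for $n\geq n_0$, the denoising problem with the penalty (\ref{eq:logdet}) satisfies
\[
\frac{n^{1/4}}{500}\leq\Reg(\{\lambda_1,\lambda_2\},\mathcal U)\leq6\,n^{1/4}.
\]
More precisely, every estimator $\tilde U$ satisfies
\begin{equation}\label{eq:bayes}
\frac12\sum_{j=1}^2\E_j\big(\|\tilde U-xx^T\|_F^2-\|\hat U_j-xx^T\|_F^2\big)\geq\frac D{250}.
\end{equation}
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:prox}. The lower bound follows from (\ref{eq:bayes}), as $\sigma^2=2$. To prove (\ref{eq:bayes}) we may condition on any auxiliary randomness and assume that $\tilde U$ is a function of $Y$. By the orthogonality property of conditional expectations, twice the left hand side equals
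\begin{equation}\label{eq:split}
\sum_{j=1}^2\E_j\|\tilde U-M_j\|_F^2-\sum_{j=1}^2\E_j\|\hat U_j-M_j\|_F^2 .
\end{equation}

The resolvent identity gives $G_1G_2=(G_1-G_2)/27$. On $\mathcal E$ we obtain from (\ref{eq:traces})
\[
\|G_1-G_2\|_F^2=\frac D6+\frac D{12}-\frac2{27}\cdot3D+o(D)=\frac D{36}+o(D).
\]
By Lemmas~\ref{lem:posterior} and~\ref{lem:overlap}, the first sum in (\ref{eq:split}) is at least
\begin{equation}\label{eq:first}
\frac12\int_{\mathcal E}\|M_1-M_2\|_F^2\min(f_1,f_2)\,dY\geq\frac D{120}.
\end{equation}
For the second sum, Lemmas~\ref{lem:prox} and~\ref{lem:posterior} give
\begin{equation}\label{eq:second}
\E_j\|\hat U_j-M_j\|_F^2\leq\frac D{20000}.
\end{equation}
Here the complement of $\mathcal E$ contributes $o(1)$. Indeed, $\|\hat U_j\|_F\leq\|Y\|_F+\|\prox_{\lambda_jg}(0)\|_F$ has polynomially bounded moments, so that Lemma~\ref{lem:spectrum} and the Cauchy--Schwarz inequality apply. Finally, $\frac12(\frac1{120}-\frac1{10000})>\frac1{250}$.
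\end{proof}

The term $\log N$ in (\ref{eq:main}) comes from a classical example. If $\theta=\pm1$ with equal probabilities and $y=\theta+\xi$, the posterior variance is $1-\tanh^2y$. The Bayes risk therefore satisfies
\begin{equation}\label{eq:bit}
\E(1-\tanh^2y)\geq\E(1-|\tanh y|)=2\,\mathbb P(\xi>1)>0.31 .
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that both inequalities (\ref{eq:main}) hold for all $N\geq2$ and $s>0$.
\end{theorem}
\begin{proof}
The upper bound is the first special case of Theorem~\ref{thm:upper}. For the lower bound, set $k=\lfloor\log_2N\rfloor$ and $n=\lfloor(s/(2k))^2\rfloor$. We first construct $2^k$ proximal operators and a bounded set of signals on which their sensitivities are at most $s/2$ and the regret is at least $c'(k+\sqrt{ks})$, with $c'>0$ absolute.

Suppose that $n\geq n_0$. On $(\Sym^n)^k$ consider the functions
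\[
\phi_\iota(U_1,\ldots,U_k)=\sum_{i=1}^k\lambda_{\iota_i}g(U_i),\qquad\iota\in\{1,2\}^k .
\]
By Lemma~\ref{lem:prox}, their proximal operators have sensitivity at most $k\sqrt n\leq s/2$ on $\mathcal U^k$. Draw $\iota$ uniformly, and then draw the $k$ blocks of the signal independently, the $i$-th one from the prior (\ref{eq:prior}) with parameter $\lambda_{\iota_i}$. For the estimation of one block, the data of the other blocks are independent auxiliary randomness. Hence (\ref{eq:bayes}) applies to each block. On average, the risk of any estimator exceeds that of $\prox_{\phi_\iota}$ by at least $\sigma^2kn^{1/4}/500$. This is of order $\sigma^2\sqrt{ks}$, and $\sqrt{ks}\geq k$ in the present case.

Suppose that $n<n_0$, so that $s\leq2\sqrt{n_0}\,k$. Take $\sigma=1$, the signals $v\in\{-1,1\}^k$ and the functions $\ind_{\{v\}}$. Their proximal operators are constant, and for each signal one of them has risk zero. By (\ref{eq:bit}), the regret is at least $0.31k$.

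In both cases, repeat some functions to obtain a list of length $N$, and apply Lemma~\ref{lem:universal} with $\Lambda=\{(1,2j):1\leq j\leq N\}$. As $K$ is onto, each of our signals is of the form $Ku^\dagger$. The fits are non-expansive and agree with the proximal operators on the ball of radius $r$. As $r\to\infty$, their risks and sensitivities therefore converge to those of the proximal operators, uniformly for $Ku^\dagger$ in a bounded set. For large $r$ the signals belong to $\mathcal U_s$, and the regret is at least $c'(k+\sqrt{ks})/2$. Since $k\geq\frac12\log N$, the proof is complete.
\end{proof}

\section{Total variation and $\ell_1$ penalties}\label{sec:tv}

We now let the parameters take all positive values, put no restriction on the signal, and write $\Reg$ for the resulting regret. The least squares solution has risk at most $\sigma^2m$, so $\Reg\leq m$ for every problem.

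\subsection{One penalty parameter}

The upper bound below uses the division of a Gaussian observation into two independent ones \cite{Nemirovski,OLT}.

\begin{theorem}\label{thm:one}
There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}
\item For $m\geq2$, every $K$ and every single penalty, $\Reg\leq C\sqrt{m\log m}$.
\item Let $g=\|\cdot\|_1$ or $g=\TV$, and $h=0$. For all sufficiently large $m$ there is a matrix $K$ with $m$ rows for which $\Reg\geq cm^{1/8}$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Take $\sigma=1$, $a\in(0,1]$ and $t=\sqrt{1+a^2}$, and draw an independent standard Gaussian vector $z$. Then
\[
y^+=y+az=\theta+t\xi^+\qquad\text{and}\qquad y^-=y-z/a=\theta+(t/a)\xi^-,
\]
where $\xi^+$ and $\xi^-$ are independent standard Gaussian vectors. Divide $[0,8m]$ into $8m^2$ intervals of length $1/m$. For each interval that contains a value of $\|y^+-P_\lambda(y^+)\|_2^2$, retain one such fit $P_\lambda(y^+)$. Retain also the projection of $y^+$ on the range of $K$. Let $e$ be the distance from $\theta$ to the retained set. Then $e\leq t\|\xi^+\|_2$.

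Fix $\lambda$ and put $p=P_{t\lambda}(y^+)$. If $\|y^+-p\|_2^2\leq8m$, point 3 of Theorem~\ref{thm:properties} gives $e\leq\|p-\theta\|_2+1$. Otherwise $\|p-\theta\|_2\geq2t\sqrt m-t\|\xi^+\|_2$, so that
\[
e\leq t\|\xi^+\|_2\leq\|p-\theta\|_2+2t\big|\|\xi^+\|_2-\sqrt m\big| .
\]
One has $\E(\|\xi^+\|_2-\sqrt m)^2\leq2$. Point 4 of Theorem~\ref{thm:properties} now gives
\[
(\E e^2)^{1/2}\leq t\sqrt{\min\{R(\hat u_\lambda;u^\dagger),m\}}+5 .
\]
Conditionally on $y^+$, we combine the retained vectors by the rule (\ref{eq:rule}) with the data $y^-$. By the last special case of Theorem~\ref{thm:upper},
\[
\Reg\leq a^2m+10\sqrt{2m}+25+4(1+a^{-2})\log(8m^2+1).
\]
The choice $a^2=\sqrt{(\log m)/m}$ proves the claim.

2) We imitate the problem of Section~\ref{sec:lower} and keep its notation, writing $\phi$ for the penalty (\ref{eq:logdet}). Let $n$ be the largest integer with $1+n(n+1)/2\leq m$. We work in the data space $\R\times\Sym^n$; any further rows of $K$ are zero.

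Choose a finite set $\mathcal Y\subset\Sym^n$ with $\E_j\dist(Y,\mathcal Y)^2\leq1$ for $j=1,2$. Let $\mathcal V$ be a finite set of positive definite matrices that affinely spans $\Sym^n$ and contains $\prox_{\lambda_j\phi}(Y')$ for all $Y'\in\mathcal Y$ and $j=1,2$. The columns of $K$ are
\[
\frac{(T,V)}{\Omega+\phi(V)},\qquad V\in\mathcal V,
\]
where first $\Omega$ and then $T$ will be chosen large. This matrix is onto $\R\times\Sym^n$.

Fix $j$ and $Y'\in\mathcal Y$. Set $V'=\prox_{\lambda_j\phi}(Y')$ and $Q=Y'-V'=\lambda_j\nabla\phi(V')$, and define $q_0$ by $Tq_0=\lambda_j(\Omega+\phi(V'))-\langle Q,V'\rangle$. For $q=(q_0,Q)$ and $V\in\mathcal V$, convexity gives
\[
\langle q,(T,V)\rangle=\lambda_j(\Omega+\phi(V'))+\langle Q,V-V'\rangle\leq\lambda_j(\Omega+\phi(V)),
\]
with equality at $V=V'$. We choose $\Omega$ such that these finitely many inner products are positive, and $T$ such that $|q_0|\leq1$ in all cases. Then $\|K^Tq\|_\infty\leq\lambda_j$, and the entry of $K^Tq$ indexed by $V'$ equals $\lambda_j$. By point 1 of Theorem~\ref{thm:properties}, the fit $P_j$ for the penalty $\lambda_j\|\cdot\|_1$ satisfies $P_j(T+q_0,Y')=(T,V')$.

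Now let $Ku^\dagger=(T,xx^T)$, with $x$ drawn from (\ref{eq:prior}), and write $y=(y_0,Y)$. Both $P_j$ and $\prox_{\lambda_j\phi}$ are non-expansive, so
\[
\|P_j(y)-(T,\hat U_j)\|_2\leq|y_0-T|+1+2\dist(Y,\mathcal Y).
\]
The right hand side has root mean square at most $5$. Together with (\ref{eq:second}), this gives $\E_j\|P_j(y)-(T,M_j)\|_2^2\leq D/19000$ for large $n$. The measurements other than $Y$ are independent of $(x,Y)$ and have the same law under both priors, so (\ref{eq:first}) still applies. The decomposition (\ref{eq:split}) yields $\Reg\geq n^{1/4}/500\geq cm^{1/8}$.

For total variation, compose $K$ with the difference map $\R^{d+1}\to\R^d$. That map is onto and turns $\TV$ into the $\ell_1$ norm, so the fits are unchanged.
\end{proof}

\subsection{Two penalty parameters}

With a second penalty, the trivial bound $\Reg\leq m$ is essentially attained. The first part of the next theorem concerns the model of the second experiment in \cite{LR}, for one-dimensional signals. The second part shows that a regret of order $m$ requires neither many unknowns nor large signals. It rests on the exponentially large shadow of the Klee--Minty cube \cite{GHOT}; related cubes were used in \cite{GJM} to count the pieces of regularization paths.

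\begin{theorem}\label{thm:two}
Let $m\geq2$ and $\sigma=1$.
\begin{enumerate}
\item Let $g=\|\cdot\|_1+\ind_{[0,1]^d}$ and $h\circ A=\TV$. There are $d$, a matrix $K$ with $m$ rows, and a finite set of signals in $[0,1]^d$ with the following property. For each of these signals some pair $(\lambda,\mu)$ has risk at most $3/2$, while every estimator has risk at least $m-3/2$ for one of them. In particular, $\Reg\geq m-3$.
\item Let $K=\id$. There are two linear penalties, restricted to a polytope in $[-3/2,3/2]^m$ defined by $2m$ inequalities, for which the regret on the vertices of that polytope is at least $0.3m$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) The least favourable prior for a scalar Gaussian mean in $[-b,b]$ has finite support, and its Bayes risk tends to $1$ as $b\to\infty$ \cite{Bickel}. Taking products, we obtain points $v_1,\ldots,v_N\in\R^{m-1}$ such that every estimator of the mean has risk at least $m-3/2$ at one of them. The same is true of the points $a_j=(T,v_j)\in\R^m$, for any $T$. Put $B=\max_j\|v_j\|_2$.

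Divide $\{1,\ldots,d\}$ into consecutive blocks $I_1,\ldots,I_N$ of lengths $|I_j|=j^2$, with gaps of length $N^2$ between them and at both ends. Set
\[
Ku=\sum_j\alpha_j(u)\,a_j,\qquad\alpha_j(u)=\frac1j\sum_{i\in I_j}u_i .
\]
The $k$-th signal $u^{(k)}$ equals $1/k$ on $I_k$ and $0$ elsewhere, so that $Ku^{(k)}=a_k$. It remains to find good parameters for it.

Take $\mu=\lambda k^2/2$. We claim that
\begin{equation}\label{eq:weights}
\lambda\|u\|_1+\mu\TV(u)\geq\sum_jw_j|\alpha_j(u)|,\qquad w_j=\lambda j+\frac{2\mu}j=2\lambda k+\lambda\frac{(j-k)^2}j .
\end{equation}
Indeed, let $S$ be the sum, over the $N+1$ gaps, of the minimum of $|u_i|$ in each gap. Then $\|u\|_1\geq\sum_jj|\alpha_j|+N^2S$. The maximum of $|u_i|$ on $I_j$ is at least $|\alpha_j|/j$. Following $|u|$ through the minima in the gaps and the maxima in the blocks gives $\TV(u)\geq2\sum_j|\alpha_j|/j-2S$. As $\lambda N^2\geq2\mu$, inequality (\ref{eq:weights}) follows. It is an equality at $u^{(k)}$.

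Let $r>0$ and $\lambda=2rBN$. For $\bar q\in\R^{m-1}$ with $\|\bar q\|_2\leq r$, set $q=(q_0,\bar q)$ with $q_0=(w_k-\langle\bar q,v_k\rangle)/T$. Since $|\langle\bar q,v_j-v_k\rangle|\leq\lambda/N$,
\[
\langle q,a_j\rangle=w_k+\langle\bar q,v_j-v_k\rangle\in[0,w_j]\qquad\text{for all }j.
\]
By (\ref{eq:weights}), $\langle q,Ku\rangle\leq\lambda g(u)+\mu\TV(u)$ for all $u$, with equality at $u^{(k)}$. Point 1 of Theorem~\ref{thm:properties} gives $P_{\lambda,\mu}(a_k+q)=a_k$.

Write $\xi=(\xi_0,\bar\xi)$ and let $\bar q$ be the projection of $\bar\xi$ on the ball of radius $r$. Non-expansiveness and the independence of $\xi_0$ and $q_0$ give
\[
\E\|P_{\lambda,\mu}(a_k+\xi)-a_k\|_2^2\leq1+\E q_0^2+\E(\|\bar\xi\|_2-r)_+^2 .
\]
This is at most $3/2$ for all $k$ if first $r$ and then $T$ are large enough.

2) Let $0<\epsilon\leq1/3$, and with the convention $u_0=0$ define
\[
\mathcal Q=\{u\in\R^m:\ |u_i|\leq1+\epsilon u_{i-1}\text{ for }1\leq i\leq m\}\subset[-3/2,3/2]^m .
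\]
Each $e\in\{-1,1\}^m$ determines a vertex $v$ by $v_i=e_i(1+\epsilon v_{i-1})$. Set $A=\id$ and
\[
l(u)=\sum_{i<m}(\epsilon/2)^{m-i}u_i,\qquad g(u)=l(u)+u_m+\ind_{\mathcal Q}(u),\qquad h(u)=l(u)-u_m .
\]
Given $e$, define $\tau_1=e_1/2$ and $\tau_{i+1}=e_{i+1}(1+\tau_i)/2$. Then $0<e_i\tau_i<1$ and $2|\tau_{i+1}|-\tau_i=1$. Comparing coefficients shows that
\[
\sum_{i=1}^m(\epsilon/2)^{m-i}|\tau_i|\,(1+\epsilon u_{i-1}-e_iu_i)=l(u)-\tau_mu_m+\text{constant}.
\]
The left hand side is non-negative on $\mathcal Q$ and vanishes there only at $v$. For $(\lambda,\mu)=t(1-\tau_m,1+\tau_m)$ the total penalty on $\mathcal Q$ is $2t(l(u)-\tau_mu_m)$. Hence $\hat u_{\lambda,\mu}(y)\to v$ for every $y$ as $t\to\infty$. By dominated convergence, the infimum of the risk over $(\lambda,\mu)$ is zero at every vertex.

As $\epsilon\to0$ the vertices tend to those of $[-1,1]^m$. The Bayes risk of the uniform prior depends continuously on its $2^m$ support points, so by (\ref{eq:bit}) it exceeds $0.3m$ for small $\epsilon$.
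\end{proof}

\section{Conclusions}\label{sec:conclusions}

For $N$ parameter pairs and sensitivity $s$, the cost of not knowing the best pair is of order $\sigma^2(\log N+\sqrt{s\log N})$. It is attained by solving a quadratic program in $N$ variables, once the minimizers and the Jacobians of their fits are known. The dimension-free bounds for quadratic penalties thus fail for general convex penalties, and no other parameter choice rule can restore them.

The two kinds of lower bound have different meanings. With one penalty, the excess risk in our examples grows polynomially but is small compared with the risk itself. With two penalties and unrestricted parameters, the best risk can be bounded while that of every estimator is of order $\sigma^2m$. In that case no oracle inequality with a constant factor and a remainder $o(\sigma^2m)$ can hold for all problems.

Some questions remain open. The bounds (\ref{eq:main}) match in terms of $s$ and $N$, but for a single penalty we have located the exponent of $m$ only between $1/8$ and $1/2$. The matrices used for the $\ell_1$ and total variation penalties in Section~\ref{sec:tv} are specially constructed and have a very large number of columns, and we do not know the regret for convolution operators. Finally, our upper bounds assume exact minimizers and a known noise level. It would be useful to extend them to the iterates of a continuation run and to an estimated $\sigma$.

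\end{document}
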